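# Error-Floor Generalization Bounds for Dithered Neural Decoders on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural decoder is trained on $m$ noisy frames, but it must often operate at error rates far below $1/m$, where additive generalization bounds are silent. We study how far below $1/m$ a guarantee can reach. Consider a binary linear code on the Gaussian channel and a decoder that treats all codewords symmetrically, such as neural belief propagation (NBP). Train the decoder at $g>1$ times the operating noise variance. At test time, run it on $K=\lceil m^\kappa\rceil$ dithered copies of the received word and keep the most likely codeword. If the decoder comes from a class of complexity $m^{o(1)}$ and makes no training errors, the resulting frame error rate exceeds that of maximum-likelihood decoding by at most $m^{-\gamma+o(1)}$, where
$$\gamma=\Big(\sqrt g+\sqrt{(g-1)\kappa}\Big)^2 .$$
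Our main result is a matching converse. For blocklengths much larger than $\log m$, this exponent is optimal in the worst case among receivers that access the code only through black-box calls to candidate symmetric decoders. The training inputs may be arbitrary and adaptive. The test-time calls may be parallel, for every $\kappa>0$, or adaptive, for $\kappa\le 1-1/g$. We also show that, for NBP with bounded weights and inputs, Euclidean margins of order $\sqrt n$ on a number of frames independent of the blocklength $n$ certify an exponentially small error rate.

## 1. Introduction

Neural belief propagation attaches trainable weights to the edges of an unrolled Tanner graph [2]. Adiga, Xiao, Tandon, Vasić and Bose [1] began the study of its generalization. For blocklength $n$, variable node degree $d_v$, $T$ iterations and $m$ training frames, their bound on the gap between true and empirical bit error rate (BER) has order $\sqrt{nd_v^2T^2/m}$, up to logarithms. They list training and testing over a range of signal-to-noise ratios (SNRs) as an open direction. Additive bounds are also known for transformer decoders [3] and for learned nearest-neighbor decoders [4, 5].

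Such bounds do not reach the error rates for which many codes are built. Storage and optical systems ask for frame error rates (FERs) of $10^{-12}$ or less. An event of probability much smaller than $1/m$ does not appear in the training set, so no distribution-free bound can exclude it. Weinberger [4] points out that additive deviations are of limited use in this regime. For iterative decoders the concern is a real one, because rare noise patterns on small trapping sets create an error floor [6].

In practice, floors are estimated by searching for these patterns [6, 7] and lowered by retraining on collected failures [8]. They are also lowered by random perturbation of the decoder or its input [9, 10]. We are not aware of a guarantee for these methods that applies to every code and every decoder. This leads to the following question: *With $m$ training frames at a chosen SNR and $K$ runs of the learned decoder per received word, what is the lowest error rate that can be guaranteed?*

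**Main Contributions:**

1. *A generalization bound below $1/m$.* For any class of symmetric decoders of a linear code, the training error at one SNR controls the excess FER of the dithered decoder over maximum-likelihood (ML) decoding at every higher SNR (Theorem 1). The bound is non-asymptotic, and it is explicit for min-sum NBP. With no training errors and class complexity $m^{o(1)}$, it gives the exponent $\gamma$.

2. *A matching black-box converse.* When $n/\log m\to\infty$, no black-box receiver has a better worst-case exponent, even for BER (Theorem 2). This covers all parallel receivers, and all adaptive receivers with $\kappa\le1-1/g$. In this model, importance sampling, active choice of training words and reliability-dependent perturbations cannot improve on the exponent of plain Gaussian training followed by Gaussian dither.

3. *Exponentially small error from margins.* For NBP with bounded weights and inputs, we prove a margin bound in which a complexity term of the same order as that of [1] appears inside the Gaussian tail function (Theorem 3).

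Dithered decoding is not our idea [9, 10]. The Gaussian inequality behind Theorem 1 is a case of Borell's rearrangement theorem [12]. We give a direct proof that uses the Lipschitz lemma of randomized smoothing [13]. The complexity estimate for NBP follows the standard layer-by-layer argument of [17]. The main technical contribution is the converse. It combines a planted trapping set with a change of measure in the tradition of [18]. For a single fixed classifier, the isoperimetric link between margins and error rates appears in [14]. Theorem 3 makes this link uniform over a class by a covering argument like that of [1].

## 2. Preliminaries and Problem Statement

We write codewords in BPSK form. A binary linear code is then a subgroup $\mathcal C$ of $\{\pm1\}^n$ under the coordinatewise product $\circ$, and the all-zero codeword becomes $\mathbf 1$. The channel output is $\mathbf y=\mathbf x+\sigma\mathbf z$, where $\mathbf x$ is uniform on $\mathcal C$ and $\mathbf z$ is standard Gaussian. We write $\Phi$ for the standard normal distribution function, $\varphi$ for its density, and $Q=1-\Phi$. Logarithms are natural.

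A *decoder* is a measurable map $f:\mathbb R^n\to\mathcal C\cup\{\bot\}$, where $\bot$ denotes a detected failure. It is *symmetric* if $f(\mathbf c\circ\mathbf y)=\mathbf c\circ f(\mathbf y)$ for all $\mathbf c\in\mathcal C$, with $\mathbf c\circ\bot=\bot$. Its FER is then
$$\mathcal R_\sigma(f)=\Pr\big(f(\mathbf 1+\sigma\mathbf z)\ne\mathbf 1\big).$$
The FER is an upper bound on the BER. We denote the FER of ML decoding by $\mathcal R^{\rm ML}_\sigma$.

Training takes place at a noise level $\sigma_0>\sigma$. We set
$$g=\sigma_0^2/\sigma^2,\qquad \tau^2=\sigma_0^2-\sigma^2 .$$
The training set consists of $m$ independent frames distributed as $\mathbf 1+\sigma_0\mathbf z$. The fraction of these frames on which $f$ fails is $\hat{\mathcal R}(f)$.

Our main example is the NBP decoder of [1, 2]. Consider a Tanner graph with variable node degrees $d_{v_l}\ge1$, check node degrees at least 2, and all degrees at most $d$. The input is $\boldsymbol\lambda=2\mathbf y/\sigma_0^2$, possibly clipped to $[-b_\lambda,b_\lambda]$. Starting from $\mathbf p_0=0$, iteration $t$ computes, on each edge $\{l,c\}$,
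$$\mathbf v_t[l,c]=\mathbf W_1^{(t)}[l,c]\,\boldsymbol\lambda[l]+\sum_{c'\sim l,\ c'\ne c}\mathbf W_2^{(t)}[l,c,c']\,\mathbf p_{t-1}[l,c'],$$
$$\mathbf p_t[l,c]=\prod_{l'\sim c,\ l'\ne l}\operatorname{sign}(\mathbf v_t[l',c])\ \min_{l'\sim c,\ l'\ne l}|\mathbf v_t[l',c]| .$$
This is the min-sum version. The sum-product version uses $2\tanh^{-1}\big(\prod_{l'}\tanh(\mathbf v_t[l',c]/2)\big)$ in the second line. The output logits are
$$\mathbf o_f[l]=\mathbf W_4[l]\,\boldsymbol\lambda[l]+\sum_{c\sim l}\mathbf W_3[l,c]\,\mathbf p_T[l,c].$$
The decoder returns $\operatorname{sign}(\mathbf o_f)$ if this is a codeword, and $\bot$ otherwise. It has $N\le(T+2)\sum_l d_{v_l}^2$ weights. Replacing $\mathbf y$ by $\mathbf c\circ\mathbf y$ multiplies every message at variable $l$ by $\mathbf c[l]$, so NBP decoders are symmetric.

**Definition 1 (Dithered decoder).** Given $f$ and $K\ge1$, the decoder $f^{(K)}$ draws independent standard Gaussian vectors $\mathbf z_1,\dots,\mathbf z_K$ and computes $f(\mathbf y+\tau\mathbf z_i)$ for each $i$. Among the codewords obtained, it returns the one nearest to $\mathbf y$. If there is none, it returns $\bot$.

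**Problem Statement.** We seek bounds on the excess error $\mathcal R_\sigma(f^{(K)})-\mathcal R_\sigma^{\rm ML}$ of a trained decoder in terms of $m$, $K$, $g$ and the complexity of the decoder class. We also ask whether another way of spending the same budgets can do better.

## 3. Main Results

For $0<p<1$ and a standard normal variable $Z$, define
$$\Psi_K(p)=\mathbb E\left[\Phi\left(\frac{Z-\sqrt g\,Q^{-1}(p)}{\sqrt{g-1}}\right)^{K}\right].$$
Set $\Psi_K(0)=0$, and $\Psi_K(p)=1$ for $p\ge1$. This function is nondecreasing in $p$. Splitting the expectation according to whether the argument of $\Phi$ exceeds a real number $s$ gives
$$\Psi_K(p)\le Q\Big(\sqrt g\,Q^{-1}(p)+\sqrt{g-1}\,s\Big)+e^{-KQ(s)} .\tag{1}$$

We first treat a single decoder.

**Proposition 1.** *For every linear code, symmetric decoder $f$, noise level $\sigma<\sigma_0$ and $K\ge1$,*
$$\mathcal R_\sigma(f^{(K)})\le\mathcal R_\sigma^{\rm ML}+\Psi_K\big(\mathcal R_{\sigma_0}(f)\big).$$

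The proof is in Appendix A. There we also exhibit NBP decoders whose $K$ runs all fail with probability exactly $\Psi_K(\mathcal R_{\sigma_0}(f))$.

For a class $\mathcal F$ of symmetric decoders, let $\Pi(k)$ be the largest number of distinct success/failure patterns that $\mathcal F$ produces on $k$ frames. We assume the usual measurability conditions, which hold for finite classes and for min-sum NBP.

**Theorem 1.** *Let $\delta\in(0,1)$ and $D=4\log(4\Pi(2m)/\delta)$. With probability at least $1-\delta$ over the training set, simultaneously for all $f\in\mathcal F$, all $\sigma<\sigma_0$ and all $K\ge 1$,*
$$\mathcal R_\sigma(f^{(K)})-\mathcal R^{\rm ML}_\sigma\le\Psi_K\Big(2\hat{\mathcal R}(f)+\frac Dm\Big).\tag{2}$$
*For min-sum NBP with arbitrary real weights,*
$$\log\Pi(2m)\le N(T+1)\log\big(16e(T+1)mnd^2\big).\tag{3}$$
*Fix $g>1$ and $\kappa>0$, and let $K=\lceil m^\kappa\rceil$. If $\hat{\mathcal R}(f)=0$ and $D=m^{o(1)}$, then the right side of (2) is at most $m^{-\gamma+o(1)}$, where*
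$$\gamma=\Big(\sqrt g+\sqrt{(g-1)\kappa}\Big)^2.\tag{4}$$

**Proof-sketch of Theorem 1.** Each dithered input has exactly the training distribution, so a relative deviation bound controls its failure probability. The $K$ runs are correlated through $\mathbf y$. Gaussian isoperimetry shows that this correlation does the most harm when the failure region is a half-space, and $\Psi_K$ is the value in that case. The details are in Appendices A and B.

**Remark 1 (The role of dither).** No such bound holds for $f$ itself. Modify a good decoder so that it returns $\bot$ whenever $\|\mathbf y\|^2<n(1+(\sigma^2+\sigma_0^2)/2)$. The modified decoder is symmetric, and its FER at $\sigma_0$ grows by only $e^{-\Omega(n)}$. Yet its FER at $\sigma$ tends to one.

**Remark 2 (Two runs).** For $g\le2$, the exponent $g$ needs only the two inputs $\mathbf y\pm\tau\mathbf z_1$. Their noise vectors have correlation $\varrho=2/g-1\ge0$. With $p=\mathcal R_{\sigma_0}(f)$, Gaussian hypercontractivity [19] bounds the probability that both runs fail by $p^{2/(1+\varrho)}=p^g$.

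**Remark 3 (Unknown channels).** The proof of Proposition 1 uses only that $\mathbf x\circ\mathbf y$ is independent of $\mathbf x$ and is a $\sigma$-Lipschitz image of a standard Gaussian vector. The map may be unknown, and it may introduce memory. For a fixed $\tau$, bound (2) then holds with $g=1+\tau^2/\sigma^2$ when the training set consists of measured frames plus dither. The term $\mathcal R_\sigma^{\rm ML}$ becomes the error rate of nearest-codeword decoding, with ties counted as errors.

Theorem 1 spends both budgets in a simple way. The training noise is not aimed at weak points of the decoder, and the dither ignores the reliabilities in $\mathbf y$. To decide whether more elaborate methods help, we use the following model.

**Definition 2 (Black-box receiver).** An *instance* is a linear code of length $n$ together with symmetric decoders $f_1,\dots,f_M$. It is *$\eta$-good* if $\mathcal R_{\sigma_0}(f_j)\le\eta$ for some $j$. An *$(m,K)$-receiver* is a randomized algorithm with unlimited computing power. It knows $n,M,\sigma,\sigma_0$ and accesses the instance only as follows.

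- *Training.* It adaptively chooses $m$ words in $\mathbb R^n$. For each word it sees the outputs of all $M$ decoders.
- *Decoding.* It is given $\mathbf y$ and makes $K$ adaptive calls, each to one decoder on an input of its choice. It then outputs an estimate of $\mathbf x$ in $\{\pm1\}^n$.

The receiver is *parallel* if it chooses all $K$ decoding calls before seeing any of their answers. Its error rates are averaged over all randomness, including that of training.

Some restriction on access to the code is necessary, since a receiver that knows the code and has unlimited computing power can perform ML decoding. We now state the main result.

**Theorem 2.** *Fix $0<\sigma<\sigma_0$ and $\kappa>0$, and let $\gamma$ be given by (4). Let $m\to\infty$ with $K=\lceil m^\kappa\rceil$, $M=4K$ and $n/\log m\to\infty$. For every $\varepsilon>0$ there is a $c>0$ such that the following hold for all large $m$.*

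*(a) There is a parallel $(m,K)$-receiver whose FER is at most $m^{-\gamma+\varepsilon}$ on every $m^{-\gamma-1}$-good instance.*

*(b) Every parallel $(m,K)$-receiver has BER at least $m^{-\gamma-\varepsilon}$ on some $e^{-cn}$-good instance. If $\kappa\le1-1/g$, the same holds for every $(m,K)$-receiver. The code of this instance has rate at least a positive constant that depends only on $\sigma_0$.*

Since $e^{-cn}\le m^{-\gamma-1}$ for large $m$, the two parts show that $\gamma$ is the exact minimax exponent in the stated range, for both BER and FER.

**Proof-sketch of Theorem 2.** Part (a) follows from Theorem 1. For part (b), we hide one excellent decoder among many copies of a flawed one. The flawed decoder fails when the noise is strong on a secret set $S$ of $\Theta(\log m)$ positions. The set is just large enough for the flaw to escape $m$ training queries.

At test time we compare the true channel with an experiment in which the transmitted bits on $S$ are flipped. In that experiment $S$ is independent of the received word, so no perturbation rule can aim at it. A change of measure transfers this fact to the true channel. The best choice of $|S|$ and of the failure threshold gives exactly (4). The full proof is in Appendix C.

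**Remark 4 (Scope of the converse).** The hard instances are general symmetric decoders, and we do not claim that they are NBP decoders. For adaptive receivers with $\kappa>1-1/g$, we do not determine the exact exponent. The error is still at least an inverse polynomial in that range: applying (b) with $\lfloor K^{g/(g-1)}\rfloor\ge m$ training words gives the lower bound $K^{-(2g-1)^2/(g-1)-o(1)}$.

Theorem 2 limits what can be obtained by running a decoder. More can be certified from the geometry of its failure region. For an NBP decoder $f$ and $\eta>0$, let
$$U_\eta(f)=\Big\{\mathbf y:\ \min_l\mathbf o_f(\mathbf y)[l]\le\eta\Big\}.$$
The *training margin* $r(f)$ is the smallest Euclidean distance from a training frame to $U_\eta(f)$. Computing it is an instanton problem [7], centered at a noisy frame instead of the codeword.

**Theorem 3.** *Consider min-sum or sum-product NBP decoders with weights in $[-w,w]$, where $w\ge1$, and inputs clipped to $[-b_\lambda,b_\lambda]$. Fix $\eta>0$ and $\delta\in(0,1)$, and put*
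$$D'=N\log\left\lceil\frac{2w(T+1)\,(w(d+1))^{T+1}\,b_\lambda}{\eta}\right\rceil+\log\frac1\delta .$$
*With probability at least $1-\delta$, every such decoder with $r(f)>0$ satisfies*
$$\mathcal R_{\sigma_0}(f)\le Q\left(\frac{r(f)}{\sigma_0}-\sqrt{\frac{2D'}{m}}\right).$$

The proof is in Appendix D.

**Remark 5 (Dependence on the code parameters).** If $r(f)\ge\rho\sigma_0\sqrt n$ and $m\ge8D'/(\rho^2n)$, then $\mathcal R_{\sigma_0}(f)\le e^{-\rho^2n/8}$. For a regular graph and $\delta\ge e^{-n}$, this takes $O(d_v^2T^2/\rho^2)$ frames, up to logarithms in $w$, $d$ and $b_\lambda/\eta$. This number does not depend on $n$. The theorem does not assert that a given code admits such margins, or that they can be computed efficiently.

## 4. Numerical Illustration

We evaluate the bounds for a decoder with $\mathcal R_{\sigma_0}(f)\le10^{-6}$. This premise can be checked with 99% confidence by decoding $5\times10^6$ fresh frames without error. The table gives upper bounds on the excess FER over ML decoding. They are computed from Remark 2 and from (1), involve no simulation, and hold for every linear code and symmetric decoder.

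| Test SNR minus training SNR | Two runs | $K=256$ runs | Value of $s$ in (1) |
|---|---|---|---|
| 1 dB | $2.8\times10^{-8}$ | $1.1\times10^{-9}$ | 1.35 |
| 2 dB | $3.1\times10^{-10}$ | $4\times10^{-12}$ | 1.25 |
| 3 dB | $1.1\times10^{-12}$ | $4\times10^{-15}$ | 1.08 |

The term $\mathcal R^{\rm ML}_\sigma$ depends only on the code and can be bounded separately, for example from its weight distribution.

## 5. Conclusions

On the Gaussian channel, training at a lower SNR and dithering at test time certify excess error rates polynomially smaller than $1/m$. The exponent $(\sqrt g+\sqrt{(g-1)\kappa})^2$ is optimal for parallel black-box receivers, and for adaptive ones when $\kappa\le1-1/g$. Large training margins, when they are available, certify exponentially small error rates for NBP.

Three questions remain open: (a) the exact exponent for adaptive receivers with larger $\kappa$, (b) the corresponding law for other channels, and (c) whether the structure of the Tanner graph allows useful margins to be certified efficiently.

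## Appendix A. Proof of Proposition 1

We use the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson [11]. If a Borel set has standard Gaussian measure $\Phi(x)$, then the set of points within distance $r\ge0$ of it has measure at least $\Phi(x+r)$.

By symmetry we may assume that $\mathbf 1$ is sent. If some run returns $\mathbf 1$, and $\mathbf 1$ is the unique nearest codeword, then $f^{(K)}$ is correct. It therefore suffices to show that all $K$ runs fail with probability at most $\Psi_K(p)$, where $p=\mathcal R_{\sigma_0}(f)$. The cases $p\in\{0,1\}$ are immediate, so assume $0<p<1$. Then
$$q(\mathbf y)=\Pr\big(f(\mathbf y+\tau\mathbf z_1)\ne\mathbf 1\big)$$
lies in $(0,1)$ for every fixed $\mathbf y$.

**Lipschitz property.** Fix $\mathbf y\neq\mathbf y'$. By the Neyman–Pearson lemma, among all sets of a given $\mathcal N(\mathbf y,\tau^2I)$ measure, a half-space normal to $\mathbf y'-\mathbf y$ has the largest $\mathcal N(\mathbf y',\tau^2I)$ measure. Hence, as in [13],
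$$\Phi^{-1}(q(\mathbf y'))\le\Phi^{-1}(q(\mathbf y))+\|\mathbf y'-\mathbf y\|/\tau .$$
Thus $H=\Phi^{-1}(q(\mathbf 1+\sigma\mathbf z))$ is a $\beta$-Lipschitz function of $\mathbf z$, with $\beta=\sigma/\tau=(g-1)^{-1/2}$. We have $\mathbb E\,\Phi(H)=p$, and all $K$ runs fail with probability $\mathbb E\,\Phi(H)^K$.

**Comparison with a linear function.** Let $H_0=\beta(Z-\sqrt g\,Q^{-1}(p))$, so that $\mathbb E\,\Phi(H_0)^K=\Psi_K(p)$. For an independent standard normal $Z'$,
$$\mathbb E\,\Phi(H_0)=\Pr\Big(Z-\sqrt{g-1}\,Z'\ge\sqrt g\,Q^{-1}(p)\Big)=p .$$
Let $F$ and $F_0$ be the distribution functions of $H$ and $H_0$. Isoperimetry, applied to the set $\{H\le x\}$, gives
$$\Phi^{-1}(F(x+\beta r))\ge\Phi^{-1}(F(x))+r\qquad(r\ge0).$$
The function $F_0$ satisfies this relation with equality. So if $F\ge F_0$ at some point, then $F\ge F_0$ at every larger point. Consequently there is an $x^*\in[-\infty,\infty]$ such that $F_0-F$ is positive to the left of $x^*$ and nonpositive to its right. Since $\Phi^{K-1}$ is nondecreasing,
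$$\mathbb E\,\Phi(H)^K-\mathbb E\,\Phi(H_0)^K=\int K\Phi^{K-1}\varphi\,(F_0-F)\le K\Phi(x^*)^{K-1}\int\varphi\,(F_0-F).$$
The last integral equals $\mathbb E\,\Phi(H)-\mathbb E\,\Phi(H_0)=0$. This proves the proposition. ∎

**A case of equality.** Take the repetition code, with one check joining bit 1 to each other bit. Let $T=2$ and use unclipped inputs. Give $\boldsymbol\lambda[l]$ the weight $\omega_l$ wherever it appears, with the $\omega_l$ not all zero, and set all other weights to one. Every logit then equals $\sum_l\omega_l\boldsymbol\lambda[l]$. The failure region is a half-space, so $H$ and $H_0$ have the same law.

## Appendix B. Proof of Theorem 1

**Proof of (2).** The Vapnik–Chervonenkis relative deviation inequality [15, Theorem 5.1] states that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathcal R_{\sigma_0}(f)-\hat{\mathcal R}(f)\le\sqrt{\mathcal R_{\sigma_0}(f)\,D/m}.$$
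The right side is at most $\mathcal R_{\sigma_0}(f)/2+D/(2m)$. Hence $\mathcal R_{\sigma_0}(f)\le2\hat{\mathcal R}(f)+D/m$. This event involves neither $\sigma$ nor $K$. Proposition 1 and the monotonicity of $\Psi_K$ now give (2).

**Proof of (3).** We use Warren's bound in the form given in [16]: $k\ge N$ polynomials of degree at most $\Delta$ in $N$ variables realize at most $(8e\Delta k/N)^N$ sign patterns in $\{-,0,+\}^k$. By repeating polynomials if necessary, the weaker bound $(8e\Delta k)^N$ holds for every $k\ge1$.

Fix $2m$ frames. We refine a partition of the weight space one iteration at a time. Suppose that, on each cell, every entry of $\mathbf p_{t-1}$ for every frame is a polynomial of degree at most $t-1$ in the weights. Then the entries of $\mathbf v_t$ are polynomials of degree at most $t$.

Split each cell according to the signs of $\mathbf v_t[e]$ and $\mathbf v_t[e]\pm\mathbf v_t[e']$, over all frames, all edges $e$, and all unordered pairs of edges $e,e'$ at a common check. This involves at most $2mnd^2$ polynomials. Their signs determine the sign of each message and the order of the magnitudes at each check. On each new cell, every entry of $\mathbf p_t$ is therefore zero or a fixed entry of $\pm\mathbf v_t$. This continues the induction.

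After $T$ iterations, split once more according to the signs of the logits. The success/failure pattern is constant on each final cell. Each of the $T+1$ steps multiplies the number of cells by at most $(16e(T+1)mnd^2)^N$, which proves (3).

**The exponent.** We have $Q^{-1}(p)=(1+o(1))\sqrt{2\log(1/p)}$ as $p\to0$. In (1), take $p=D/m$ and choose $s$ so that $KQ(s)=\gamma\log m$. Then
$$Q^{-1}(p)=(1+o(1))\sqrt{2\log m},\qquad s=(1+o(1))\sqrt{2\kappa\log m}.$$
The second term of (1) equals $m^{-\gamma}$. The first is at most $m^{-\gamma+o(1)}$, because $Q(x)\le e^{-x^2/2}$ for $x\ge0$. ∎

## Appendix C. Proof of Theorem 2

### Part (a)

The receiver draws $m$ frames $\mathbf 1+\sigma_0\mathbf z$. It selects a decoder $f$ that makes no training error, or an arbitrary decoder if there is none, and it runs $f^{(K)}$.

On an $m^{-\gamma-1}$-good instance, a decoder with no training error exists with probability at least $1-m^{-\gamma}$. Moreover $\mathcal R_\sigma^{\rm ML}\le m^{-\gamma-1}$, because ML decoding is at least as good as adding one dither and running the good decoder. Apply Theorem 1 with $\Pi(2m)\le M$ and $\delta=m^{-\gamma}$, so that $D=O(\log m)$. The overall FER is at most $m^{-\gamma+o(1)}$.

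### Part (b)

We treat two cases together. In the *parallel case*, the receiver is parallel and $\kappa>0$ is arbitrary. In the *adaptive case*, the receiver is arbitrary and $\kappa\le1-1/g$. We prove the lower bound $m^{-(1+\varepsilon)\gamma-o(1)}$, which suffices because $\varepsilon$ is arbitrary. Implied constants may depend on $\sigma,\sigma_0,\kappa,\varepsilon$, but not on the receiver.

**Step 1: Parameters.** Let $L=\log m$ and
$$u=\sqrt{\frac{\kappa g}{g-1}},\qquad v=\sqrt{\frac{\kappa}{g-1}},\qquad \ell=\frac{\sigma_0(1+u)}2,$$
$$\theta=\frac{u-1}{u+1},\qquad\zeta=\frac{\sigma v}{\ell}-1,\qquad a=\big\lceil2\ell^2(1+\varepsilon)L\big\rceil .$$
Then $|\theta|<1$ and $u^2-v^2=\kappa$. In the adaptive case $u\le 1$, so $\theta\le0$. Substitution gives
$$\frac{\ell(1-\theta)}{\sigma_0}=1,\qquad\frac{\ell(1+\theta)}{\sigma_0}=u,\qquad\frac{\ell(1+\zeta)}{\sigma}=v,\qquad\frac{\ell(1-\zeta)}{\sigma}=\sqrt g\,(1+u)-v=\sqrt\gamma .\tag{5}$$
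Let $\alpha=\varepsilon\min(\kappa,1)/(8\ell^2(1+\varepsilon))$, so that
$$2\alpha a=\tfrac12\varepsilon\min(\kappa,1)L+O(1).\tag{6}$$
Fix $\rho\in(Q(1/\sigma_0),1/2)$ depending only on $\sigma_0$. Put $R=(1-h_2(\rho))/2$, where $h_2$ is the binary entropy in bits.

**Step 2: Typical words.** Let
$$\mu_1=\frac{1-\theta}{\sigma_0^2},\qquad\mu_2=\frac{1+\theta}{\sigma_0^2},\qquad\Lambda(\mu)=\mathbb E\,e^{-\mu(1+\sigma_0Z)}=e^{-\mu+\mu^2\sigma_0^2/2}.$$
Write $\langle x\rangle$ for $x$ clipped to $[-B,B]$. By dominated convergence, we can fix $B$ so large that $\mathbb E\,e^{-\mu_j\langle1+\sigma_0Z\rangle}<e^\alpha\Lambda(\mu_j)$ for $j=1,2$.

Let $A$ be the set of words $\mathbf w\in\mathbb R^n$ such that
$$\#\{i:w_i\le0\}\le\rho n\qquad\text{and}\qquad\frac1n\sum_{i=1}^n e^{-\mu_j\langle w_i\rangle}\le e^\alpha\Lambda(\mu_j)\quad(j=1,2).$$
Hoeffding's inequality gives
$$\Pr(\mathbf 1+\sigma_0\mathbf z\notin A)\le e^{-\Omega(n)}.\tag{7}$$
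For fixed $\mathbf w$ and uniform $\mathbf c\in\{\pm1\}^n$, the events $c_iw_i\le0$ are independent and have probability at least $1/2$. Hence
$$\Pr(\mathbf c\circ\mathbf w\in A)\le2^{-(1-h_2(\rho))n}=2^{-2Rn}.\tag{8}$$

**Lemma 1.** *Put $\theta_1=\theta$ and $\theta_2=-\theta$. Let $j\in\{1,2\}$, and suppose that $\frac1n\sum_ie^{-\mu_j\langle w_i\rangle}\le e^{2\alpha}\Lambda(\mu_j)$. For a uniformly random $a$-element subset $S$ of $\{1,\dots,n\}$,*
$$\Pr\Big(\sum_{i\in S}\langle w_i\rangle\le\theta_ja\Big)\le p_j:=\exp\left(-\frac{a(1-\theta_j)^2}{2\sigma_0^2}+2\alpha a\right).$$

*Proof.* By Maclaurin's inequality, the average of $\prod_{i\in S}e^{-\mu_j\langle w_i\rangle}$ over $S$ is at most $(e^{2\alpha}\Lambda(\mu_j))^a$. Markov's inequality then bounds the probability by $(e^{\mu_j\theta_j+2\alpha}\Lambda(\mu_j))^a$. This equals $p_j$, since $\mu_j=(1-\theta_j)/\sigma_0^2$. ∎

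By (5) and (6),
$$mp_1=O(m^{-\varepsilon/2}),\qquad\log p_2\le-(1+\varepsilon)u^2L+\tfrac12\varepsilon\kappa L+O(1).\tag{9}$$
In the adaptive case we also have $p_1\le p_2$, because $\theta\le0$.

**Step 3: A random instance.** Choose the following independently and uniformly:

- a binary $k\times n$ matrix $\mathbf G$, where $k=\lfloor Rn\rfloor$;
- an $a$-element set $S\subseteq\{1,\dots,n\}$;
- an index $J\in\{1,\dots,M\}$.

Let $\mathcal C$ be the row space of $\mathbf G$ in BPSK form, and let
$$A_S=\Big\{\mathbf w\in A:\ \sum_{i\in S}\langle w_i\rangle\ge\theta a\Big\}.$$
For $V\in\{A,A_S\}$, define $f_V(\mathbf w)=\mathbf c$ if $\mathbf c$ is the only codeword with $\mathbf c\circ\mathbf w\in V$. Set $f_V(\mathbf w)=\bot$ if there is no such codeword or more than one. Both decoders are symmetric. Put $f_J=f_A$, and $f_j=f_{A_S}$ for all $j\ne J$.

The transmitted word $\mathbf x$ encodes a uniform message in $\mathbb F_2^k$. Until Step 7, we condition on a fixed nonzero message $\mathbf b$. Let $\omega$ denote the internal randomness of the receiver. Then $\mathbf x$ is uniform on $\{\pm1\}^n$, and $\mathbf x,\mathbf z,S,J,\omega$ are independent. The codeword of each message outside $\{0,\mathbf b\}$ is uniform and independent of $(\mathbf x,\mathbf z,S,J,\omega)$.

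**Step 4: A reference run.** Run the receiver with the same $\mathbf y$ and $\omega$, but with the following simulated answers.

- For a training word $\mathbf w$, every decoder answers $\mathbf 1$ if $\mathbf w\in A$, and $\bot$ otherwise.
- In the adaptive case, decoding calls are answered by the same rule.
- In the parallel case, a decoding call $\mathbf w$ is answered by $\mathbf 1$ if $\mathbf w\in A_S$, and by $\bot$ otherwise.

In both cases, the training words of this run are functions of $\omega$, and its decoding calls are functions of $(\omega,\mathbf y)$. Its output $\tilde{\mathbf x}$ is a function of $(\omega,\mathbf y,S)$. We define five events in terms of the reference run.

- $E_0$: $\tilde{\mathbf x}$ differs from $\mathbf x$ in fewer than $nQ(1/\sigma)/2$ positions.
- $E_1$: some training word $\mathbf w$ has $\mathbf x\circ\mathbf w\in A$, or some word $\mathbf w$ queried in either phase has $\mathbf c\circ\mathbf w\in A$ for the codeword $\mathbf c$ of a message outside $\{0,\mathbf b\}$.
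- $E_2$: some training word lies in $A\setminus A_S$.
- $E_3$: some decoding call is made to the decoder with index $J$.
- $E_4$: some decoding call $\mathbf w$ has $\mathbf x\circ\mathbf w\in A_S$ or, in the adaptive case only, has $\mathbf w\in A\setminus A_S$.

Suppose that none of $E_1,\dots,E_4$ occurs. Then, at every query, the decoder that is called can accept no codeword other than $\mathbf 1$. It accepts $\mathbf 1$ exactly when the simulated answer is $\mathbf 1$. By induction on the queries, the true run coincides with the reference run. If $E_0$ does not occur either, the receiver makes at least $nQ(1/\sigma)/2$ bit errors.

By (8) and a union bound,
$$\Pr(E_1)\le(m+K)\,2^k\,2^{-2Rn}=e^{-\Omega(n)}.$$
Given $(\omega,\mathbf y,S)$, the bits of $\mathbf x$ are independent, and $\tilde x_i$ is at least as likely to be wrong as $\operatorname{sign}(y_i)$. The number of errors in $\tilde{\mathbf x}$ therefore stochastically dominates a binomial variable with parameters $n$ and $Q(1/\sigma)$. Hence $\Pr(E_0)\le e^{-\Omega(n)}$.

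**Step 5: The trapping event.** Define
$$\mathcal T=\Big\{\sum_{i\in S}x_iy_i\le\zeta a\Big\}.$$
Given $(S,J,\omega)$, this event has probability $\pi=Q((1-\zeta)\sqrt a/\sigma)$. By (5), $\zeta<1$. The standard Gaussian tail estimate and (5) give
$$\log\pi=-\frac{a(1-\zeta)^2}{2\sigma^2}+O(\log L)=-(1+\varepsilon)\gamma L+O(\log L).\tag{10}$$
Since $n/L\to\infty$, every term of the form $e^{-\Omega(n)}$ is $o(\pi)$.

The event $E_2$ depends only on $(S,\omega)$, and the training words are independent of $S$. Lemma 1 and (9) give
$$\Pr(\mathcal T\cap E_2)\le\pi\,mp_1=o(\pi).$$
The index $J$ is independent of $(\mathbf x,\mathbf y,S,\omega)$, so
$$\Pr(\mathcal T\cap E_3)\le\pi K/M=\pi/4 .$$

**Step 6: Change of measure.** It remains to bound $\Pr(\mathcal T\cap E_4)$. Let $\mathbf x'$ be $\mathbf x$ with its signs flipped on $S$. Let $\Pr'$ be the law of $(\mathbf x,S,\omega,\mathbf y)$ under which $\mathbf y=\mathbf x'+\sigma\mathbf z$ and the law of $(\mathbf x,S,\omega)$ is unchanged. Then
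$$\frac{d\Pr}{d\Pr'}=\exp\Big(\frac2{\sigma^2}\sum_{i\in S}x_iy_i\Big)\le e^{2\zeta a/\sigma^2}\qquad\text{on }\mathcal T.\tag{11}$$

The word $\mathbf x'$ is uniform and independent of $S$. Under $\Pr'$, the set $S$ is therefore independent of $(\mathbf x',\mathbf y,\omega)$. In particular, for each decoding call $\mathbf w$ of the reference run, $S$ is independent of the pair $(\mathbf w,\mathbf w')$, where $\mathbf w'=\mathbf x'\circ\mathbf w$.

Suppose that $\mathbf x\circ\mathbf w\in A_S$. Clipping is an odd function, so
$$\sum_{i\in S}\langle w_i'\rangle\le-\theta a .$$
Moreover, $\mathbf w'$ differs from a word of $A$ in at most $a$ positions. Since $a/n\to0$, for large $m$ we have
$$\frac1n\sum_ie^{-\mu_2\langle w'_i\rangle}\le e^\alpha\Lambda(\mu_2)+\frac an\,e^{\mu_2B}\le e^{2\alpha}\Lambda(\mu_2).$$
This last condition involves only $\mathbf w'$. Conditioning on $\mathbf w'$ and applying Lemma 1 with $j=2$ gives $\Pr'(\mathbf x\circ\mathbf w\in A_S)\le p_2$.

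In the adaptive case, Lemma 1 with $j=1$ also gives $\Pr'(\mathbf w\in A\setminus A_S)\le p_1\le p_2$. This is the only place where the condition $\kappa\le1-1/g$ is used.

In both cases $\Pr'(E_4)\le2Kp_2$. By (11),
$$\Pr(\mathcal T\cap E_4)\le2Kp_2\,e^{2\zeta a/\sigma^2}.$$
Using $(1-\zeta)^2+4\zeta=(1+\zeta)^2$ together with (5), (9) and (10), we obtain
$$\begin{aligned}\log\frac{2Kp_2\,e^{2\zeta a/\sigma^2}}{\pi}&\le\frac{a(1+\zeta)^2}{2\sigma^2}+\kappa L+\log p_2+O(\log L)\\&\le(1+\varepsilon)(v^2-u^2)L+\kappa L+\tfrac12\varepsilon\kappa L+O(\log L)\\&=-\tfrac12\varepsilon\kappa L+O(\log L).\end{aligned}$$
Thus $\Pr(\mathcal T\cap E_4)=o(\pi)$.

**Step 7: Fixing the instance.** By Steps 4 to 6, for large $m$, with probability at least $\pi/2$ the event $\mathcal T$ occurs and none of $E_0,\dots,E_4$ does. The message is nonzero with probability at least $1/2$. The BER of the receiver, averaged over the random instance, is therefore at least $\pi Q(1/\sigma)/8$.

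By (7) and (8), there is a $c>0$ such that, for large $m$,
$$\mathbb E_{\mathbf G}\,\mathcal R_{\sigma_0}(f_A)\le e^{-\Omega(n)}+2^k\,2^{-2Rn}\le e^{-2cn}.$$
By Markov's inequality, the instance is $e^{-cn}$-good except with probability $e^{-cn}$. The matrix $\mathbf G$ has rank $k$ except with probability at most $2^{k-n}$. Both exceptional probabilities are $o(\pi)$. Hence some $e^{-cn}$-good instance of rate $k/n$ has BER at least
$$\pi\,Q(1/\sigma)/16=m^{-(1+\varepsilon)\gamma-o(1)} .$$
This completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

**A cover of the decoder class.** Each check node rule is an iterate of a rule with two arguments $x,x'$. In both versions, the output of this rule has magnitude at most $\max(|x|,|x'|)$. The rule is also 1-Lipschitz in the maximum norm:

- For min-sum, it equals $(|x+x'|-|x-x'|)/2$, from which the claim follows by the triangle inequality.
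- For sum-product, the absolute values of its two partial derivatives sum to $(t_1+t_2)/(1+t_1t_2)\le1$, where $t_1=\tanh(|x|/2)$ and $t_2=\tanh(|x'|/2)$.

Let $c_0=w(d+1)$, and regard the logits as layer $T+1$. Each variable node update has at most $d+1$ terms. By induction, all messages in layer $t$ have magnitude at most $c_0^tb_\lambda$.

Suppose that two weight vectors differ by at most $\xi$ in every coordinate. On any common input, the largest difference $\Delta_t$ between their messages in layer $t$ satisfies
$$\Delta_t\le\xi c_0^tb_\lambda+c_0\Delta_{t-1},\qquad\Delta_0=0 .$$
Hence $\Delta_{T+1}\le(T+1)c_0^{T+1}b_\lambda\xi$. Choose $\xi$ so that this bound equals $\eta/2$. A grid with $\lceil w/\xi\rceil$ values per weight gives a set $\mathcal G$ of at most $\delta e^{D'}$ decoders. Every $f$ in the class has a neighbor $f'\in\mathcal G$ whose logits are within $\eta/2$ of its own on all inputs. Therefore
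$$\{\mathbf y:f(\mathbf y)\ne\mathbf 1\}\subseteq U_{\eta/2}(f')\subseteq U_\eta(f).\tag{12}$$

**A union bound.** Let $s=\sqrt{2D'/m}$. For $f'\in\mathcal G$, define $t'\in[-\infty,\infty]$ by
$$Q(t')=\Pr\big(\mathbf 1+\sigma_0\mathbf z\in U_{\eta/2}(f')\big).$$
By isoperimetry, a frame lies at distance more than $\sigma_0\max(0,t'+s)$ from $U_{\eta/2}(f')$ with probability at most $Q(s)\le e^{-s^2/2}$. All $m$ frames do so with probability at most $e^{-D'}$. Thus, with probability at least $1-\delta$, for every $f'\in\mathcal G$ some training frame lies within that distance of $U_{\eta/2}(f')$.

On this event, take any $f$ with $r(f)>0$, and let $f'$ be its neighbor. The second inclusion in (12) gives $r(f)\le\sigma_0\max(0,t'+s)$, so $t'\ge r(f)/\sigma_0-s$. The first inclusion then gives
$$\mathcal R_{\sigma_0}(f)\le Q(t')\le Q\big(r(f)/\sigma_0-s\big).$$
This completes the proof of Theorem 3. ∎
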